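# The multiplicative Schwarz method for variational inequalities with arbitrary subdomains in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplicative Schwarz method for minimization problems with pointwise convex constraints, without assuming a minimal overlap or a periodic order of the subdomains. For convex semilinear functionals whose principal part is the same scalar Dirichlet integral in every component, we prove a sharp inequality which bounds the distance between any two iterates by the decrease of the energy. Hence the iterates converge in $H^1$ for every sequence of open subdomains. Their limit is the solution if each point has a neighborhood contained in infinitely many of the subdomains. Under this covering condition, we also treat scalar problems of $s$-Laplacian type. We prove convergence in $W^{1,r}$, $r<s$, for all data, and convergence in $W^{1,s}$ whenever the iterates converge uniformly. The latter holds if $s$ exceeds the dimension. It also holds for the $s$-Laplacian in a Lipschitz domain with a bounded load, if the solution and the initial guess are continuous up to the boundary. Finally, for quadratic finite element problems with the usual overlap and nonpositive off-diagonal stiffness entries, we show that the one-level rate of the cyclic method, and its two-level rate in the scalar case, survive arbitrary reordering and repetition of the subdomains.

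**Keywords:** domain decomposition, Schwarz method, variational inequalities, chaotic relaxation, products of projections, Kato's inequality

**AMS subject classification:** 65N55, 65K15, 49J40, 47J25

## 1 Introduction

Lions [14] interpreted the Schwarz method for a linear symmetric equation as a product of orthogonal projections. If the subdomains are visited cyclically, the method then converges in the energy norm as soon as the sum of the local spaces is dense. Variational inequalities and nonquadratic functionals were studied by Badea [2], Badea, Tai and Wang [4], Tai [21], and Tai and Xu [23]. Our starting point is Badea's paper [3]. It proves convergence for uniformly convex functionals on $W^{1,s}_0$, with scalar or vector-valued pointwise constraints, under two hypotheses: the order is cyclic, and the subdomains carry partitions of unity which are smooth up to the boundary. A stable decomposition is also used in the later work of Park [18], in the analysis of asynchronous methods with bounded delays by Tai and Tseng [22], and in that of random orders by Jiang, Park and Xu [11].

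The abstract theory gives no way of removing these hypotheses. In uniformly convex and uniformly smooth spaces, the convergence theorem for the cyclic method requires a closed sum of subspaces; see Pinkus [19] and Bargetz and Medjic [5]. For an arbitrary order, products of finitely many orthogonal projections converge weakly, by Amemiya and Ando [1]. However, three projections suffice for divergence in norm; see Kopecká and Paszkiewicz [13] and the references there. Sakai [20] proved norm convergence for quasi-periodic orders by means of an inequality

$$\|u^n-u^j\|^2\le C\sum_{k=j+1}^n\|u^k-u^{k-1}\|^2, \tag{1.1}$$

in which $C$ depends on the quasi-period.

A second approach goes back to Schwarz and to Poincaré's balayage, and relies on the maximum principle; see Lions [15], Zeng and Zhou [25], and Lui [16]. It gives monotone convergence or convergence in maximum norms, and it tolerates chaotic orders [7], [9]. For a linear scalar equation, one can pass from monotone sequences to general ones by superposition. This is not possible for inequalities, and for vector-valued constraints there is in general no order to start from.

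The aim of this paper is to prove convergence of the gradients without either hypothesis. For the semilinear functionals $F$ of Section 3, any pointwise convex constraint and any sequence of open subdomains, we show that

$$\|u^n-u^j\|^2+\Big\|\sum_{k=j+1}^n|u^k-u^{k-1}|\Big\|^2\le 4\,[F(u^j)-F(u^n)]. \tag{1.2}$$

Here $\|\cdot\|$ is the energy norm and $|\cdot|$ is the pointwise Euclidean norm. For linear equations of this class, (1.1) therefore holds with $C=2$, regardless of the number, shape and order of the subdomains. In particular, the divergence found in [13] cannot occur.

For scalar problems of $s$-Laplacian type, we use a different principle. The energy which can be gained by changing the iterate by at most $\varepsilon$ at each point is never increased by a Schwarz step. This gives convergence in $W^{1,r}$ for every $r<s$, and it turns uniform convergence into convergence in $W^{1,s}$. We do not settle the endpoint $r=s$ for arbitrary data when $s\le d$ and the principal part is not quadratic.

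The main lemma behind (1.2) is a relative of Kato's inequality [12]. The exchange of truncations in Section 5 is the characteristic property of nonlinear Dirichlet forms [8]. The use of truncations to obtain convergence of gradients follows Boccardo and Murat [6]. To our knowledge, inequality (1.2) and the monotonicity principle above are new.

In Section 2 we state the algorithm and identify its strong limits. In Section 3 we prove (1.2). In Section 4 we add the usual overlap condition and obtain, for semilinear functionals, a rate which does not depend on the order or on the number of repetitions. Section 5 treats strongly nonlinear problems, and Section 6 the one and two-level finite element methods.

## 2 The algorithm and its limits

Let $\Omega\subset\mathbf R^d$ be a bounded open set, $1<s<\infty$ and $N\ge1$. For an open set $\omega\subset\Omega$, we write

$$V(\omega)=[W_0^{1,s}(\omega)]^N,\qquad V^+(\omega)=\{\varphi\in W_0^{1,s}(\omega):\varphi\ge0\},$$

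the functions being extended by zero. We put $V=V(\Omega)$ and $V^+=V^+(\Omega)$. We shall use two standard facts [10, Chapter 1]. The gradient of a Sobolev function vanishes a.e. on each level set, and

$$z\in[W^{1,s}(\Omega)]^N,\quad |z|\le\varphi\in V^+(\omega)\quad\Longrightarrow\quad z\in V(\omega). \tag{2.1}$$

Throughout the paper, $K\subset V$ is a nonempty closed convex set with the following property.

**Property 2.1.** *If $v,w\in K$, $z\in V$, and $z(x)$ lies on the segment $[v(x),w(x)]$ for a.e. $x$, then $z\in K$.*

This is a pointwise form of Property 4.1 in [3]. It holds for every set $\{v\in V:v(x)\in K(x)\text{ a.e.}\}$ with closed convex $K(x)\subset\mathbf R^N$. Examples are $K=V$, sets defined by one or two obstacles, and the constraint $|v(x)|\le b(x)$.

The functional $F:V\to\mathbf R$ is coercive, continuously differentiable and uniformly convex on bounded sets. The last condition means that on each bounded set

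$$F(v)-F(w)-\langle F'(w),v-w\rangle\ge\lambda(\|v-w\|), \tag{2.2}$$

with a strictly increasing function $\lambda$, $\lambda(0)=0$. We denote by $u$ the minimizer of $F$ on $K$, that is, the unique solution of

$$u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{2.3}$$

**Algorithm 2.1.** *Let $\Omega_1,\Omega_2,\dots$ be any sequence of open subsets of $\Omega$, and let $u^0\in K$. For $n\ge1$, define $u^n$ as the minimizer of $F$ on $K\cap(u^{n-1}+V(\Omega_n))$, and write $w_n=u^n-u^{n-1}$.*

The iterates are well defined and bounded, $F(u^n)$ is nonincreasing, and

$$\langle F'(u^n),v-u^n\rangle\ge0\quad\text{for all }v\in K\text{ with }v-u^n\in V(\Omega_n). \tag{2.4}$$

To identify the limit we need a covering condition.

**Assumption 2.1.** *Every point of $\Omega$ has a neighborhood which is contained in $\Omega_n$ for infinitely many $n$.*

It holds if the $\Omega_n$ run through a finite or countable open cover of $\Omega$ and no member of the cover is eventually abandoned.

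**Remark 2.1.** Even two Lipschitz subdomains may fail the decomposition hypothesis of [3]. Take $\Omega=(0,1)\times(-1,1)$, $O_1=\Omega\cap\{x_2<x_1^2\}$ and $O_2=\Omega\cap\{x_2>-x_1^2\}$. Hölder's inequality on vertical segments gives
$$\int_0^1t^{2-2s}|v(t,0)|^s\,dt<\infty\qquad\text{for }v\in V(O_1)+V(O_2).$$
This fails for a function of $W_0^{1,s}(\Omega)$ which equals $x_1|x|^{1-3/s}$ near the origin.

We shall construct admissible test functions with the following lemma. Quotients are set to zero where the denominator vanishes.

**Lemma 2.1.** *Let $p,q\in V^+$ and $y\in V$ satisfy $|y|\le c(p+q)$. Then $z=\frac{p}{p+q}\,y$ belongs to $V$, its gradient on $\{p+q>0\}$ is given by the usual rules, and*
$$|\nabla z|\le|\nabla y|+c(|\nabla p|+|\nabla q|).$$

*Proof.* For $\varepsilon>0$, the product rule shows that $z_\varepsilon=py/(p+q+\varepsilon)$ satisfies the stated bound. Since $|z_\varepsilon|\le|y|$, it belongs to $V$ by (2.1). Its gradient vanishes a.e. on $\{p+q=0\}$, and we conclude by dominated convergence as $\varepsilon\to0$. □

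For $v\in K$ and $\varphi\in V^+$, we define the residual of $v$ with weight $\varphi$ by

$$R(v;\varphi)=\sup\{-\langle F'(v),\psi\rangle:\ \psi\in V,\ |\psi|\le\varphi,\ v+t\psi\in K\text{ for some }t>0\}.$$

It takes values in $[0,\infty]$. We write $R_n(\varphi)=R(u^n;\varphi)$. The residual has the following properties.

- **(R1)** $R(v;\cdot)$ is nondecreasing and subadditive.
- **(R2)** $\langle F'(v),v-z\rangle\le R(v;|v-z|)$ for all $z\in K$.
- **(R3)** $R_n(\varphi)=0$ for $n\ge1$ and $\varphi\in V^+(\Omega_n)$.

For subadditivity, we split a direction $\psi$ with $|\psi|\le\varphi_1+\varphi_2$ into the parts $\varphi_i\psi/(\varphi_1+\varphi_2)$. They are admissible by Lemma 2.1 and Property 2.1. Monotonicity and (R2) follow from the definition, and (R3) follows from (2.1) and (2.4).

**Proposition 2.1.** *Under Assumption 2.1, if $u^n$ converges strongly in $V$, then its limit is $u$.*

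*Proof.* Let $u^\infty\in K$ be the limit, and put $\Pi(y,\varphi)=\varphi y/(\varphi+|y|)$. This function is continuous on $\mathbf R^N\times[0,\infty)$, and its modulus is at most $\min(|y|,\varphi)$. If $y_k\to y$ in $V$ and $\varphi_k\to|y|$ in $V^+$, then $\Pi(y_k,\varphi_k)$ is bounded in $V$ by Lemma 2.1. Therefore it converges weakly to $y/2$.

Let $B$ be an open set contained in infinitely many $\Omega_n$. Let $v\in K$ be such that $y=v-u^\infty\in V(B)$. When $B\subset\Omega_n$, the function $u^n+\Pi(v-u^n,|y|)$ is admissible in (2.4). In the limit we get $\langle F'(u^\infty),y\rangle\ge0$. Thus $R(u^\infty;\cdot)$ vanishes on $V^+(B)$. A partition of unity on a compact set and (R1) give $R(u^\infty;\zeta)=0$ for all nonnegative $\zeta\in C_c^\infty(\Omega)$.

Now let $v\in K$ be arbitrary, and again put $y=v-u^\infty$. Choose such functions $\zeta_k$ converging to $|y|$ in $W_0^{1,s}(\Omega)$. Then $\langle F'(u^\infty),\Pi(y,\zeta_k)\rangle\ge0$, and in the limit $u^\infty$ satisfies (2.3). □

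## 3 General convergence result for semilinear functionals

In this section and the next one, $s=2$ and

$$F(v)=\frac12a(v,v)+\int_\Omega g(x,v)\,dx-\langle f,v\rangle,\qquad a(v,w)=\sum_{l=1}^N\int_\Omega A\nabla v_l\cdot\nabla w_l\,dx, \tag{3.1}$$

where $f\in V'$. The matrix $A(x)$ is measurable, symmetric, bounded and uniformly positive definite. The function $g(x,y)$ is measurable in $x$, convex and of class $C^1$ in $y$, and satisfies
$$g(x,0)=0,\qquad |g_y(x,y)|\le C(1+|y|^\gamma),$$
where $\gamma\ge1$ and $\gamma(d-2)\le d+2$.

We use the form $a$ and the norm $\|v\|=a(v,v)^{1/2}$ for scalar functions too, so that $\|\,|v|\,\|\le\|v\|$. Inequality (2.2) holds with $\lambda(t)=t^2/2$. We write

$$S_n=\sum_{k=1}^n|w_k|,\qquad\Delta_n=F(u^0)-F(u^n).$$

From (2.2) and (2.4) we get

$$\sum_{k=1}^n\|\,|w_k|\,\|^2\le\sum_{k=1}^n\|w_k\|^2\le2\Delta_n. \tag{3.2}$$

A Schwarz step removes the residual from $\Omega_k$ and creates some on its boundary. The next lemma shows that the scalar function $|w_k|$ controls this transfer, for every constraint.

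**Lemma 3.1.** *For all $k\ge1$ and $\varphi\in V^+$,*
$$R_k(\varphi)+a(|w_k|,\varphi)\le R_{k-1}(\varphi). \tag{3.3}$$

*Proof.* We write $w=w_k$ and $r=|w|$. Let $\psi$ be admissible in the definition of $R_k(\varphi)$. Then $v=u^k+\tau\psi\in K$ for all small $\tau>0$.

*Step 1.* We construct an admissible direction at $u^{k-1}$. Put

$$\theta=\frac{\tau\varphi}{r+\tau\varphi},\qquad\psi_\tau=\theta\Big(\psi+\frac w\tau\Big).$$

By Lemma 2.1, $\psi_\tau\in V$. Moreover,

$$|\psi_\tau|\le\varphi,\qquad|\psi-\psi_\tau|\le(1-\theta)\varphi+\frac{\theta r}{\tau}\le\frac{2r}\tau.$$

The second bound gives $\psi-\psi_\tau\in V(\Omega_k)$. By Property 2.1, the functions

$$u^{k-1}+\tau\psi_\tau=(1-\theta)u^{k-1}+\theta v,\qquad u^k+\tau(\psi-\psi_\tau)=\theta u^{k-1}+(1-\theta)v$$

belong to $K$. The first shows that $\psi_\tau$ is admissible for $R_{k-1}(\varphi)$. Using the second in (2.4), we obtain

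$$-\langle F'(u^k),\psi\rangle\le-\langle F'(u^k),\psi_\tau\rangle\le R_{k-1}(\varphi)-\langle F'(u^k)-F'(u^{k-1}),\psi_\tau\rangle. \tag{3.4}$$

*Step 2.* We prove that

$$\liminf_{\tau\to0}a(w,\psi_\tau)\ge a(r,\varphi). \tag{3.5}$$

Write $D=A^{1/2}\nabla$. The integrands of both sides vanish a.e. outside $E=\{r>0,\ \varphi>0\}$. On $E$ we put $b=\psi/\varphi$, so that $|b|\le1$, and we have

$$D\theta=\theta(1-\theta)\Big(\frac{D\varphi}\varphi-\frac{Dr}r\Big),\qquad\frac{\theta r}{\tau}=(1-\theta)\varphi,\qquad w^TDw=r\,Dr.$$

We substitute these identities in
$$D\psi_\tau=\theta D\psi+\frac\theta\tau Dw+\Big(\psi+\frac w\tau\Big)\otimes D\theta$$
and find

$$\begin{aligned}
Dw:D\psi_\tau={}&(1-\theta)^2Dr\cdot D\varphi+\theta\,Dw:D\psi+\theta(1-\theta)(b^TDw)\cdot D\varphi\\
&+\frac\theta\tau\Big[|Dw|^2-(1-\theta)|Dr|^2-\theta\,(b^TDw)\cdot Dr\Big].
\end{aligned}$$

The bracket is nonnegative, because $|Dr|\le|Dw|$ and $|b^TDw|\le|Dw|$. The other three terms have an integrable majorant independent of $\tau$, and $\theta\to0$ on $E$. This proves (3.5).

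*Step 3.* On $\{r>0\}$ we have $\psi_\tau\to\varphi w/r$. By dominated convergence and the convexity of $g$,

$$\int_\Omega[g_y(x,u^k)-g_y(x,u^{k-1})]\cdot\psi_\tau\ \longrightarrow\ \int_{\{r>0\}}[g_y(x,u^k)-g_y(x,u^{k-1})]\cdot w\,\frac\varphi r\ \ge0.$$

Together with (3.4) and (3.5), this gives
$$-\langle F'(u^k),\psi\rangle\le R_{k-1}(\varphi)-a(r,\varphi).$$
We take the supremum over $\psi$. □

We apply (3.3) successively for $k=j+1,\dots,n$, starting from (R3). This yields

$$0\le R_n(\varphi)\le-a(S_n-S_j,\varphi)\qquad\text{for }1\le j\le n,\ \varphi\in V^+(\Omega_j). \tag{3.6}$$

In particular, the total variation of the iterates after step $j$ is subharmonic in $\Omega_j$ with respect to $a$.

**Theorem 3.1.** *Let $F$ be given by (3.1) and let $K$ have Property 2.1. For every $u^0\in K$ and every sequence of open sets $\Omega_n\subset\Omega$, the following statements hold.*

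*(i) For all $0\le j\le n$,*
$$\|u^n-u^j\|^2+\|S_n-S_j\|^2\le4\,[F(u^j)-F(u^n)]. \tag{3.7}$$

*(ii) The sequence $u^n$ converges strongly in $V$. The series $\sum_k|w_k|$ converges a.e. to a function of $H_0^1(\Omega)$.*

*(iii) Under Assumption 2.1, the limit of $u^n$ is the solution $u$ of (2.3).*

*Proof.* Since the algorithm can be restarted at $u^j$, it suffices to prove (3.7) for $j=0$. We have $|w_l|\in V^+(\Omega_l)$. Hence (R1), (3.6) and (3.2) give

$$\begin{aligned}
0\le R_n(S_n)&\le\sum_{l=1}^nR_n(|w_l|)\le-\sum_{1\le l<k\le n}a(|w_k|,|w_l|)\\
&=\frac12\sum_{k=1}^n\|\,|w_k|\,\|^2-\frac12\|S_n\|^2\le\Delta_n-\frac12\|S_n\|^2.
\end{aligned} \tag{3.8}$$

Since $|u^n-u^0|\le S_n$, we get from (2.2), (R2) and (R1) that

$$\frac12\|u^n-u^0\|^2\le\Delta_n+\langle F'(u^n),u^n-u^0\rangle\le\Delta_n+R_n(S_n)\le2\Delta_n-\frac12\|S_n\|^2.$$

This proves (i). The sequence $F(u^n)$ converges, so $u^n$ is a Cauchy sequence. The sequence $S_n$ is nondecreasing and bounded in $H_0^1(\Omega)$, which completes (ii). Statement (iii) is Proposition 2.1. □

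**Remark 3.1.** If $N=1$, $K=V$ and $g=0$, then (3.7) is an equality for $n=j+1$. Hence its constant cannot be improved. The proof uses the fact that the same matrix $A$ acts on all the components, and it does not cover coupled systems such as linear elasticity.

## 4 Error estimate

To obtain a rate we fix open sets $O_1,\dots,O_M$ which cover $\Omega$, each point belonging to at most $m$ of them. A *round* is a finite block of consecutive steps in which every $O_i$ occurs at least once. Its length is unrestricted, and it may contain other open sets as well.

**Assumption 4.1.** *There is a constant $C_0$ such that every $\varphi\in V^+$ can be written as $\varphi=\sum_{i=1}^M\varphi_i$, with $\varphi_i\in V^+(O_i)$ and $\sum_i\|\varphi_i\|^2\le C_0^2\|\varphi\|^2$.*

This assumption does not involve $K$. Suppose that there is a nonnegative Lipschitz partition of unity $\theta_i$, with $\theta_i=0$ in $\Omega\setminus O_i$ and $|\nabla\theta_i|\le C/\delta$. Then $\varphi_i=\theta_i\varphi$ gives $C_0^2\le C(1+m\delta^{-2})$.

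We need a local version of the bound $\|S_j\|^2\le2\Delta_j$ contained in (3.8). We write $\|\cdot\|_O$ for the energy seminorm obtained by integrating over $O$ only.

**Lemma 4.1.** *For every open set $O\subset\Omega$, every $\varphi\in V^+(O)$ and every $j\ge1$,*
$$a(S_j,\varphi)\le\Big(\sum_{k=1}^j\|\,|w_k|\,\|_O^2\Big)^{1/2}\|\varphi\|.$$

*Proof.* Put $\eta_0=\varphi$. For $k\ge1$, let $\psi_k$ be the projection of $\eta_{k-1}$ onto the closed convex cone $V^+(\Omega_k)$ in the energy norm, and let $\eta_k=\eta_{k-1}-\psi_k$. Then

$$a(\eta_k,\psi_k)=0,\qquad a(\eta_k,\chi)\le0\quad\text{for }\chi\in V^+(\Omega_k). \tag{4.1}$$

The first relation gives $\sum_k\|\psi_k\|^2\le\|\varphi\|^2$.

If $\eta_{k-1}\ge0$, then $\min(\psi_k,\eta_{k-1})$ belongs to the cone. Its distance to $\eta_{k-1}$ is $\|\eta_k^+\|\le\|\eta_k\|$, so it equals $\psi_k$. By induction, $0\le\psi_k\le\eta_{k-1}\le\varphi$. Consequently, every $\psi_k$ vanishes outside $O$.

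For each $k$ we have $\varphi=\eta_k+\psi_k+\sum_{l<k}\psi_l$. Therefore

$$a(S_j,\varphi)=\sum_{k=1}^ja(|w_k|,\eta_k)+\sum_{k=1}^ja(|w_k|,\psi_k)+\sum_{l=1}^ja(S_j-S_l,\psi_l).$$

The first sum is nonpositive by (4.1), and so is the third by (3.6). The Cauchy–Schwarz inequality bounds the second as claimed. □

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1 and Assumption 4.1, if the first $n$ steps contain $p$ disjoint rounds, then*

$$\frac12\|u^n-u\|^2\le F(u^n)-F(u)\le\Big(\frac{\hat C}{\hat C+1}\Big)^p[F(u^0)-F(u)], \tag{4.2}$$

*where $\hat C=(1+\sqrt m\,C_0)^2$.*

*Proof.* The first inequality follows from (2.2) and (2.3). For the second, it suffices to treat the case in which the steps $1,\dots,n$ form one round. Choose $j_i\le n$ with $\Omega_{j_i}=O_i$. If $\varphi=\sum_i\varphi_i$ with $\varphi_i\in V^+(O_i)$, then (R1) and (3.6) give

$$R_n(\varphi)\le-a(S_n,\varphi)+\sum_{i=1}^Ma(S_{j_i},\varphi_i).$$

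We bound the first term by (3.8) and the others by Lemma 4.1. By (3.2), we have $\sum_i\sum_{k\le n}\|\,|w_k|\,\|_{O_i}^2\le2m\Delta_n$. Hence

$$R_n(\varphi)\le\sqrt{2\Delta_n}\,\Big[\|\varphi\|+\sqrt m\,\Big(\sum_{i=1}^M\|\varphi_i\|^2\Big)^{1/2}\Big]. \tag{4.3}$$

Let $e=u^n-u$ and take $\varphi=|e|$. From (2.2), (R2) and Assumption 4.1,

$$F(u^n)-F(u)+\frac12\|e\|^2\le\langle F'(u^n),e\rangle\le\sqrt{2\hat C\Delta_n}\,\|e\|\le\hat C\Delta_n+\frac12\|e\|^2.$$

Thus $F(u^n)-F(u)\le\hat C[F(u^0)-F(u^n)]$, which is (4.2) for $p=1$. □

## 5 Strongly nonlinear inequalities

In this section $N=1$, $1<s<\infty$, and

$$F(v)=\int_\Omega\Phi(x,\nabla v)\,dx-\langle f,v\rangle,\qquad f\in V', \tag{5.1}$$

where $\Phi$ is a Carathéodory integrand such that $F$ has the properties required in Section 2. The main example is $\Phi(x,\xi)=|\xi|^s/s$, which gives the obstacle problems for the $s$-Laplacian considered in [3, Section 6].

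We write $T_\varepsilon(t)=\max(-\varepsilon,\min(t,\varepsilon))$. Let $v,z\in K$, and let $y$ be either $(z-v)^+$ or $T_\varepsilon(z-v)$. Then

$$v+y\in K,\qquad z-y\in K,\qquad F(v+y)+F(z-y)=F(v)+F(z). \tag{5.2}$$

Indeed, both new functions lie between $v$ and $z$. At almost every point, their gradients are $\nabla v$ and $\nabla z$, in one order or the other.

We call $v\in K$ a *supersolution* if $F(v)\le F(z)$ for all $z\in K$ with $z\ge v$. Subsolutions are defined symmetrically. The first lemma adapts the classical monotone argument.

**Lemma 5.1.** *Under Assumption 2.1, there are two sequences $\underline u^n\le u^n\le\overline u^n$ generated by Algorithm 2.1 with the same subdomains. The first is nondecreasing, the second is nonincreasing, and both converge to $u$ in $V$. If $u^0$ is a subsolution or a supersolution, one of them coincides with $u^n$.*

*Proof.* Let $Pv$ denote the result of one step on an open set $\omega$, started at $v$.

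The map $P$ preserves order. Indeed, if $v\le z$, then $y=(Pv-Pz)^+$ is at most $|Pv-v|+|Pz-z|$, so $y\in V(\omega)$. Hence $Pv-y$ and $Pz+y$ are admissible in the two local problems. By (5.2) they are minimizers too, and uniqueness gives $y=0$.

Next, let $v$ be a supersolution. Then $F(\max(v,Pv))\ge F(v)$, so (5.2) gives $F(\min(v,Pv))\le F(Pv)$. By uniqueness, $Pv\le v$. If $z\in K$ and $z\ge Pv$, then $\min(z,v)$ lies between $Pv$ and $v$, and is admissible in the local problem. Therefore

$$F(z)=F(\min(z,v))+F(\max(z,v))-F(v)\ge F(Pv).$$

Thus $Pv$ is a supersolution.

Let $\overline u^0$ minimize $F$ on $\{v\in K:v\ge u^0\}$. It is a supersolution. Its iterates $\overline u^n$ form a nonincreasing sequence of supersolutions, and $\overline u^n\ge u^n$. For $j\le n$ we have $\langle F'(\overline u^n),\overline u^j-\overline u^n\rangle\ge0$, and hence

$$\lambda(\|\overline u^j-\overline u^n\|)\le F(\overline u^j)-F(\overline u^n).$$

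So $\overline u^n$ is a Cauchy sequence, and its limit is $u$ by Proposition 2.1. The construction of $\underline u^n$ is symmetric. □

Lemma 5.1 does not control oscillations of $u^n$ between the two barriers. To control them we introduce, for $v\in K$ and $\varepsilon\ge0$,

$$G_\varepsilon(v)=\sup\{F(v)-F(z):\ z\in K,\ |z-v|\le\varepsilon\text{ a.e.}\}.$$

**Lemma 5.2.** *For every sequence of open subdomains, $G_\varepsilon(u^n)$ is nonincreasing in $n$. Moreover, $G_\varepsilon(u^0)\to0$ as $\varepsilon\to0$.*

*Proof.* Let $z\in K$ satisfy $|z-u^n|\le\varepsilon$, and put $y=T_\varepsilon(z-u^{n-1})$. Then

$$|z-y-u^{n-1}|=(|z-u^{n-1}|-\varepsilon)^+\le|w_n|.$$

By (2.1) and (5.2), $z-y$ is admissible at step $n$. Hence

$$F(u^n)-F(z)\le F(z-y)-F(z)=F(u^{n-1})-F(u^{n-1}+y)\le G_\varepsilon(u^{n-1}).$$

This proves the first statement.

If the second failed, there would be $c>0$ and $z_k\in K$ with $\|z_k-u^0\|_{L^\infty}\to0$ and $F(z_k)\le F(u^0)-c$. By coercivity, $z_k$ would converge weakly to $u^0$. This contradicts the weak lower semicontinuity of $F$. □

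**Theorem 5.1.** *Let $N=1$, let $F$ be as in (5.1), and let $K$ have Property 2.1. Under Assumption 2.1, the following statements hold for every $u^0\in K$.*

*(i) $u^n\to u$ a.e., weakly in $W_0^{1,s}(\Omega)$, and strongly in $W_0^{1,r}(\Omega)$ for every $1\le r<s$.*

*(ii) Whenever $\varepsilon_n=\|u^n-u\|_{L^\infty}$ is finite,*
$$F(u^n)-F(u)\le G_{\varepsilon_n}(u^0). \tag{5.3}$$
*In particular, uniform convergence implies strong convergence in $W_0^{1,s}(\Omega)$.*

*(iii) $u^n\to u$ strongly in $W_0^{1,s}(\Omega)$ in each of the following cases:*

- *(a) $s>d$;*
- *(b) $u^0$ is a subsolution or a supersolution;*
- *(c) $\Phi(x,\xi)=|\xi|^s/s$, $\Omega$ is a Lipschitz domain, $f\in L^\infty(\Omega)$, and $u,u^0\in C(\overline\Omega)$.*

*Proof.* *Step 1.* Put $e_n=u^n-u$. By (2.2), (2.3), (5.2) and Lemma 5.2, for all $n$ and $\varepsilon$,

$$\lambda(\|T_\varepsilon e_n\|)\le F(u+T_\varepsilon e_n)-F(u)=F(u^n)-F(u^n-T_\varepsilon e_n)\le G_\varepsilon(u^0). \tag{5.4}$$

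The choice $\varepsilon=\varepsilon_n$ proves (ii).

By Lemma 5.1, $e_n\to0$ a.e. and in $L^s$. Since $e_n$ is bounded in $V$, it also converges weakly. Hölder's inequality gives

$$\|\nabla e_n\|_{L^r}\le|\Omega|^{\frac1r-\frac1s}\|\nabla T_\varepsilon e_n\|_{L^s}+\big|\{|e_n|>\varepsilon\}\big|^{\frac1r-\frac1s}\|\nabla e_n\|_{L^s}.$$

By (5.4), the first term tends to zero with $\varepsilon$, uniformly in $n$. For fixed $\varepsilon$, the second tends to zero as $n\to\infty$. This proves (i).

In case (a), the barriers of Lemma 5.1 converge uniformly by the Sobolev embedding, and (ii) applies. Case (b) is contained in Lemma 5.1. It remains to prove uniform convergence in case (c). We may assume $s\le d$, and we write $\kappa=\|f\|_{L^\infty}$.

*Step 2: the interior.* We use the standard local bound for subsolutions [17, Chapter 3]. If $0\le v\in W^{1,s}(B_\rho)$ and $-\operatorname{div}(|\nabla v|^{s-2}\nabla v)\le\kappa$ in a ball $B_\rho$, then

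$$\operatorname*{ess\,sup}_{B_{\rho/2}}v\le C(d,s)\Big[\rho^{-d/s}\|v\|_{L^s(B_\rho)}+(\kappa\rho^s)^{1/(s-1)}\Big]. \tag{5.5}$$

Let $B_\rho\subset\Omega_n$, and put $v=(\overline u^n-\sup_{B_\rho}u)^+$ on $B_\rho$. Then $0\le v\le\overline u^n-u$. For $\psi\in V^+(B_\rho)$ and $t>0$, the function $\overline u^n-\min(v,t\psi)$ is therefore admissible in (2.4), written for $\overline u^n$. We drop the nonnegative integral of $|\nabla v|^s$ over $\{v\le t\psi\}$ and divide by $t$. This gives

$$\int_{\{v>t\psi\}}|\nabla v|^{s-2}\nabla v\cdot\nabla\psi\le\kappa\int_{B_\rho}\psi.$$

Letting $t\to0$, we see that (5.5) applies to $v$.

Every sufficiently small ball centered at a given point lies in infinitely many $\Omega_n$. Since $\overline u^n$ is nonincreasing and tends to $u$ in $L^s$, for such a ball we get

$$\limsup_{n\to\infty}\ \operatorname*{ess\,sup}_{B_{\rho/2}}(\overline u^n-u)\le\operatorname*{osc}_{B_\rho}u+C(\kappa\rho^s)^{1/(s-1)}.$$

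The right side tends to zero with $\rho$. The same argument applies to $u-\underline u^n$. By a finite covering, $u^n\to u$ uniformly on compact subsets of $\Omega$.

*Step 3: the boundary.* Let $\chi\in V$ solve $-\operatorname{div}(|\nabla\chi|^{s-2}\nabla\chi)=1$. In a Lipschitz domain, $\chi$ is continuous on $\overline\Omega$, positive in $\Omega$ and zero on $\partial\Omega$ [17, Chapters 3 and 4].

Fix $\varepsilon>0$. Since $u$ and $u^0$ are continuous and vanish on $\partial\Omega$, there is $L>0$ such that
$$L^{s-1}\ge\kappa,\qquad\max(|u|,|u^0|)\le\varepsilon+L\chi.$$

Suppose that $u^{n-1}\le\varepsilon+L\chi$, and put $y=(u^n-\varepsilon-L\chi)^+$. Then $y\le|w_n|$, and $u^n-y$ lies between $u$ and $u^n$. By (2.4),

$$\int_\Omega|\nabla u^n|^{s-2}\nabla u^n\cdot\nabla y\le\kappa\int_\Omega y\le\int_\Omega|L\nabla\chi|^{s-2}L\nabla\chi\cdot\nabla y.$$

Strict monotonicity gives $y=0$. By induction and symmetry, $|u^n|\le\varepsilon+L\chi$ for all $n$.

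Hence $|e_n|\le4\varepsilon$ outside the compact set $\{L\chi\ge\varepsilon\}$. On this set Step 2 applies. Therefore $\varepsilon_n\to0$, and (ii) completes the proof. □

**Remark 5.1.** Suppose that $|\langle F'(u^0),v\rangle|\le\mu\|v\|_{L^\infty}$ for all bounded $v\in V$. By convexity $G_\varepsilon(u^0)\le\mu\varepsilon$, so (5.3) becomes
$$F(u^n)-F(u)\le\mu\,\|u^n-u\|_{L^\infty}.$$
Thus any rate in the maximum norm gives the same rate for the energy. For the $s$-Laplacian with $u^0=0\in K$ and $f\in L^1\cap V'$, we can take $\mu=\|f\|_{L^1}$.

**Remark 5.2.** For $s\le d$ and arbitrary data, Theorem 5.1 leaves open the possibility that energy concentrates on the shrinking sets $\{|e_n|>\varepsilon\}$. Theorem 3.1 excludes this when the principal part is quadratic. We do not know whether it can occur otherwise.

## 6 One and two-level methods in finite element spaces

Let $\Omega$ be polyhedral and let $F$ be given by (3.1) with $g=0$. Let $V^h\subset V$ consist of the continuous piecewise linear functions on a shape regular, quasi-uniform simplicial mesh of size $h$. We denote by $\phi_x$ the scalar basis function at an interior node $x$, and we assume that

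$$a_{xy}=a(\phi_x,\phi_y)\le0\qquad\text{for }x\ne y. \tag{6.1}$$

For the Laplacian, this holds on meshes without obtuse dihedral angles.

The convex set is $K^h=\{v\in V^h:v(x)\in K_x\text{ at every interior node}\}$, where the sets $K_x\subset\mathbf R^N$ are nonempty, closed and convex. All subdomains are interiors of unions of elements. We apply Algorithm 2.1 in $V^h$, and $u$ now denotes the minimizer on $K^h$. Moduli, positive parts and minima are taken at the nodes and then interpolated.

The cover $O_1,\dots,O_M$ has multiplicity at most $m$ and carries a partition of unity as in Section 4, with $|\nabla\theta_i|\le C/\delta$. With $I_h$ the nodal interpolation, the functions $\varphi_i=I_h(\theta_i\varphi)$ satisfy the standard estimate [24, Chapter 3]

$$\sum_i\|\varphi_i\|^2\le Cm\big(\|\varphi\|^2+\delta^{-2}\|\varphi\|_{L^2}^2\big). \tag{6.2}$$

The constants $C$ in this section do not depend on the mesh sizes, on $\delta$, $m$, $M$, $f$, the constraints, or the order of the steps.

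### 6.1 One-level method

**Proposition 6.1.** *Under (6.1), inequality (3.7) holds for every sequence of subdomains. After $p$ rounds, estimate (4.2) holds with $\hat C=Cm^2(1+\delta^{-2})$.*

*Proof.* Let $\nu_k(x)\in\mathbf R^N$ be the derivative of $F$ at $u^k$ with respect to the nodal value at $x$. Let $\rho_k(x)$ be the distance from $-\nu_k(x)$ to the normal cone of $K_x$ at $u^k(x)$. Then
$$R_k(\varphi)=\sum_x\rho_k(x)\varphi(x)$$
has properties (R1)–(R3). To prove (3.3), it suffices to show that at every node

$$\rho_k(x)+\sum_ya_{xy}|w_k(y)|\le\rho_{k-1}(x). \tag{6.3}$$

If $w_k(x)=0$, the normal cone is unchanged. By (6.1),

$$\rho_k(x)-\rho_{k-1}(x)\le\Big|\sum_ya_{xy}w_k(y)\Big|\le-\sum_ya_{xy}|w_k(y)|.$$

If $w_k(x)\ne0$, then $x\in\Omega_k$ and $\rho_k(x)=0$. Put $\sigma=w_k(x)/|w_k(x)|$. The direction $-\sigma$ is admissible at $u^k(x)$, and $\sigma$ is admissible at $u^{k-1}(x)$. Hence $\sigma\cdot\nu_k(x)\le0$ and $-\sigma\cdot\nu_{k-1}(x)\le\rho_{k-1}(x)$. By (6.1) again,

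$$\sum_ya_{xy}|w_k(y)|\le\sigma\cdot\sum_ya_{xy}w_k(y)=\sigma\cdot(\nu_k(x)-\nu_{k-1}(x))\le\rho_{k-1}(x).$$

This proves (6.3).

Condition (6.1) also gives $\|\,|v|\,\|\le\|v\|$ and $\|\varphi^+\|\le\|\varphi\|$ for the nodal operations. With these facts, the proofs of (3.7), (3.8), Lemma 4.1 and Theorem 4.1 apply unchanged. Finally, (6.2) and Friedrichs' inequality give $C_0^2\le Cm(1+\delta^{-2})$. □

### 6.2 Two-level method

Let $N=1$. We assume that the mesh refines a shape regular, quasi-uniform mesh of size $H$, with finite element space $V^H\subset V^h$. Put

$$C_d(H,h)=\begin{cases}1,&d=1,\\ (1+\ln\frac Hh)^{1/2},&d=2,\\ (H/h)^{(d-2)/2},&d\ge3.\end{cases}$$

We use the nonlinear interpolation $I_H:V^h\to V^H$ of [3, Lemma 5.2], which builds on [21]. The value $I_Hv(x)$ lies between $0$ and $v(x)$ at every point, and

$$\|I_Hv\|+H^{-1}\|v-I_Hv\|_{L^2}\le C\,C_d(H,h)\|v\|. \tag{6.4}$$

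A *two-level cycle* consists of the minimization of $F$ over the corrections in $V^H$ which keep the iterate in $K^h$, followed by an arbitrary round.

**Proposition 6.2.** *Let $N=1$ and assume (6.1). After $p$ two-level cycles, estimate (4.2) holds with*
$$\hat C=Cm^2\Big(1+\frac H\delta\Big)^2C_d(H,h)^2.$$

*Proof.* The coarse step does not increase $F$. We may therefore let $u^0$ be the result of a coarse step, and let the steps $1,\dots,n$ be the following round. Put

$$e=u^n-u,\qquad v_0=I_H(u-u^0),\qquad\varphi=|u-u^0-v_0|.$$

Both $u^0+v_0$ and $u-v_0$ lie between $u^0$ and $u$, so they belong to $K^h$. The optimality of the coarse step gives $\langle F'(u^0),v_0\rangle\ge0$. Since $|u^n-(u-v_0)|\le S_n+\varphi$, we have

$$\begin{aligned}
\langle F'(u^n),e\rangle&=\langle F'(u^n),u^n-(u-v_0)\rangle-\langle F'(u^n),v_0\rangle\\
&\le R_n(S_n)+R_n(\varphi)+\|u^n-u^0\|\,\|v_0\|.
\end{aligned}$$

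By (3.8) and (3.7), $R_n(S_n)\le\Delta_n$ and $\|u^n-u^0\|\le2\sqrt{\Delta_n}$. We estimate $R_n(\varphi)$ by (4.3), (6.2) and (6.4). With $\Lambda=Cm(1+H/\delta)C_d(H,h)$, this gives

$$F(u^n)-F(u)+\frac12\|e\|^2\le\Delta_n+\Lambda\sqrt{\Delta_n}\,\|u^0-u\|\le(1+2\Lambda)\Delta_n+\Lambda\sqrt{\Delta_n}\,\|e\|.$$

Hence $F(u^n)-F(u)\le(1+2\Lambda+\Lambda^2/2)\Delta_n$, and we conclude as in Theorem 4.1. □

**Remark 6.1.** In Propositions 6.1 and 6.2, the dependence on $h$, $H$ and $\delta$ is that obtained in [3] for the cyclic method with $s=2$. In particular, if $m$, $H/h$ and $H/\delta$ remain bounded, the scalar two-level method under (6.1) has a uniform contraction factor. Between two coarse steps, the subdomains may be visited in any order and any number of times, provided that each is visited at least once.
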